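# The Douglas-Rachford Algorithm for Penalties with a Matrix Modulus of Weak Convexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bayram and Selesnick showed that the Douglas-Rachford algorithm minimizes the sum of a $\sigma$-smooth, $\rho$-strongly convex function and a $\rho$-weakly convex penalty if the step-size is at most $1/\sqrt{\sigma\rho}$. We ask what happens when the curvature that one term supplies and the other lacks is a matrix with spectrum in $[\rho_0,\rho]$. For step-sizes up to an explicit fraction of $1/\rho$, we give a closed-form condition that is necessary and sufficient for convergence on all such problems. As $\sigma$ grows, the critical step-size is asymptotic to $2\bigl((1-\lambda)/(\sigma(\rho-\rho_0)^2)\bigr)^{1/3}$, where $\lambda$ is the relaxation parameter. We also give a simpler sufficient condition that applies to every step-size and, for $\rho_0=0$, is within a factor of two of the best possible.

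## I. Introduction

Many sparse estimation problems take the form
$$\min_x\ \{h(x)=f(x)+g(x)\},$$
where $f$ is a smooth data term and $g$ is a non-convex penalty designed so that $h$ stays convex. In [1], the design rule is that $g$ lacks no more curvature than $f$ has in its flattest direction. In this paper, we let the amount of curvature depend on the direction, and we determine how this affects the step-size of the Douglas-Rachford algorithm [2].

### Douglas-Rachford Algorithm with a Scalar Modulus

**Definition 1.** The proximity operator of $f$ and its reflection are
$$J_{\alpha f}(z)=\arg\min_x\ \tfrac1{2\alpha}\|x-z\|^2+f(x),\qquad U_f=2J_{\alpha f}-I .$$

Throughout, $0<\lambda<1$ and $0<\alpha<1/\rho$. The two orderings of the algorithm are
$$z^{n+1}=(1-\lambda)z^n+\lambda\,U_fU_g(z^n),\tag{1a}$$
$$z^{n+1}=(1-\lambda)z^n+\lambda\,U_gU_f(z^n).\tag{1b}$$

**Proposition 1** ([1]). Suppose $f-\frac\rho2\|\cdot\|^2$ and $g+\frac\rho2\|\cdot\|^2$ are convex, $\nabla f$ is differentiable and $\sigma$-Lipschitz, and $h$ has a minimizer. If $\alpha\le1/\sqrt{\sigma\rho}$, then (1a) and (1b) converge.

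### Douglas-Rachford Algorithm with a Matrix Modulus

For $f(x)=\frac12\|y-Hx\|^2$, the hypothesis of Prop. 1 limits $\rho$ by the least eigenvalue of $H^TH$, which may be zero. The penalties of [3], [4] instead make $g(x)+\frac12x^TQx$ convex for a matrix $Q\preceq H^TH$. This suggests the following class.

**Definition 2.** Let $0\le\rho_0<\rho\le\sigma$. A pair $(f,g)$ belongs to $\mathcal C(\rho_0,\rho,\sigma)$ if $\nabla f$ is $\sigma$-Lipschitz, $h$ has a minimizer, and there is a symmetric matrix $Q$ with $\rho_0I\preceq Q\preceq\rho I$ such that
$$\tilde f(x)=f(x)-\tfrac12x^TQx,\qquad \tilde g(x)=g(x)+\tfrac12x^TQx$$
are proper, closed and convex. The function $g$ may be non-smooth and may take the value $+\infty$.

A step-size $\alpha$ is *safe* for (1a), or for (1b), if that iteration converges for every pair in the class, in every finite dimension and from every starting point.

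As in the scalar case, a limit $z^*$ yields a minimizer of $h$, namely $J_{\alpha g}(z^*)$ for (1a) and $J_{\alpha f}(z^*)$ for (1b). Our main result is the following.

**Proposition 2.** Consider the condition
$$\alpha(\rho-\rho_0)^2(\alpha^2\sigma^2-1)<2(1-\lambda)\Bigl(\sqrt{(1-\alpha^2\rho_0^2)(\sigma-\rho)}+\sqrt{(1-\alpha^2\rho^2)(\sigma-\rho_0)}\Bigr)^2.\tag{2}$$

(a) If $\alpha\rho\le\min\{(1-\lambda)^2,1/4\}$, then $\alpha$ is safe for (1a) if and only if (2) holds.

(b) If $\alpha\rho\le(1-\lambda)^2/5$, then $\alpha$ is safe for (1b) if and only if (2) holds.

The restrictions on $\alpha\rho$ do not involve $\sigma$. For large $\sigma$, condition (2) reads $\alpha<\alpha^*$, where $\alpha^*$ satisfies both restrictions and
$$\alpha^*\sim2\left(\frac{1-\lambda}{\sigma(\rho-\rho_0)^2}\right)^{1/3}\qquad(\sigma\to\infty).\tag{3}$$
Thus the critical step-size follows a cube-root law, and to leading order it depends on $Q$ only through the width of its spectral interval. Although the class is wider than that of Prop. 1, the ratio of $\alpha^*$ to $1/\sqrt{\sigma\rho}$ grows without bound.

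The next result needs no further restriction on $\alpha\rho$.

**Proposition 3.** Consider the condition
$$\alpha^2\rho^2(\alpha\sigma+1-\lambda)<1-\lambda+\alpha\rho.\tag{4}$$

(a) If $\alpha$ satisfies (4), it is safe for both (1a) and (1b).

(b) If $\rho_0=0$ and $\alpha/2$ violates (4), then $\alpha$ is safe for neither.

Condition (4) holds whenever $\alpha\le1/\sqrt{\sigma\rho}$. Hence Prop. 1 remains true for a matrix modulus.

### Related Work and Contribution

Neither method of [1] covers Definition 2. The first multiplies Lipschitz constants of $U_f$ and $U_g$, and here that product can exceed one for every $\alpha$. The second applies the algorithm to $\tilde f$ and $\tilde g$. For a non-scalar $Q$, their proximity operators are no longer rescalings of those of $f$ and $g$.

Prop. 1 has been extended in several directions [5]–[7]. Those results assume that the scalar strong convexity modulus of $f$ is at least the scalar weak convexity modulus of $g$, which Definition 2 does not require. The general non-convex analyses [8], [9] do apply, but they give step-sizes of order $1/\sigma$.

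Closest to our setting is the work of Evens et al. on semimonotone operators [10], which allows matrix parameters in [11]. It rests on two-point inequalities and a fixed quadratic norm, and Prop. 3(a) is in that spirit. The main contribution here is the exact boundary in Prop. 2, whose proof also uses the fact that the operators are subdifferentials. We are not aware of an earlier statement of (2) or (3).

The sufficiency proof uses the multipliers of Zames and Falb [12], in the discrete form of Willems and Brockett [13]. Such tools were brought to optimization in [14] and to ADMM in [15]. Lemma 1 and the use of causal factors in Section II come from that theory. What is specific to this paper is an explicit pair of multipliers that exactly matches a planar counterexample.

### Outline

Section II reduces convergence to the non-negativity of a quadratic polynomial. Sections III and IV prove Prop. 2 and Prop. 3. Section V gives numerical examples, and Section VI lists open cases.

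## II. A Test for Convergence

Replacing $(f,g)$ by $(\alpha f,\alpha g)$, we assume in Sections II–IV that $\alpha=1$, so that $\rho<1$. We write $\mu=1-\lambda$. For $b>1$, let
$$\chi_b(q)=\frac{bq-1}{b-q},\qquad 0\le q<1.$$
This function is convex, and $\chi=\chi_b(q)$ satisfies
$$q-\chi=\frac{1-q^2}{b-q},\qquad 1-q\chi=b(q-\chi),\qquad 1-\chi^2=\frac{(1-q^2)(b^2-1)}{(b-q)^2}.\tag{5}$$

**Definition 3.** Set $P_*=\lambda$ for (1a) and $P_*=1+\mu$ for (1b). Weights $\eta>0$, $\phi\ge0$, $\psi\ge0$, $A$, $B$ are *admissible* if
$$A\ge\eta P_*^2+\phi P_*,\qquad B\ge\eta\lambda^2+\psi\lambda .$$

Given $b$ and such weights, put $X=\eta+At$, $Y=\eta+Bt$, and
$$\begin{aligned}D(q,\chi;t)={}&XY\bigl[(b+\mu)(q-\chi)-\lambda\bigr]-\mu Y^2+q\psi X-\chi\phi Y\\&-\tfrac14\Bigl[(A-B)^2t(1+\lambda^2t)+(\phi-\psi)^2+\bigl(\lambda\phi+(1+\mu)\psi\bigr)^2t\Bigr].\end{aligned}\tag{6}$$
Note that $D$ is affine in $(q,\chi)$ and has degree at most two in $t$.

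**Proposition 4.** Suppose that, for some $b>\max(1,\sigma)$ and some admissible weights,
$$D(q,\chi_b(q);t)\ge0\quad\text{for all } q\in[\rho_0,\rho],\ t\ge0.$$
Then the corresponding iteration converges on $\mathcal C(\rho_0,\rho,\sigma)$. Moreover, for every fixed point $z^*$,
$$\sup_n\|z^n-z^*\|^2+\sum_{n\ge0}\|z^{n+1}-z^n\|^2\le C\|z^0-z^*\|^2.\tag{7}$$

Here and below, $C$ denotes constants that depend only on the scalar parameters. Enlarging $\sigma$ if necessary, we assume in this section that $1\le\sigma<b$. The proof bounds a sum of inner products from below by convexity, and from above in the frequency domain.

### A. An Inequality for Filtered Subgradients

**Lemma 1.** Let $\varphi$ be proper, closed and convex, with $0\in\partial\varphi(0)$. Let $u^n\in\partial\varphi(x^n)$ for $n\ge0$. Fix $\theta_0\in[0,1)$ and define
$$\bar x^{-1}=0,\qquad \bar x^n=\theta_0\bar x^{n-1}+(1-\theta_0)x^n,$$
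and likewise $\bar u^n$. Then, for all $\theta,\theta'\in[\theta_0,1]$ and all $N$,
$$\sum_{n=0}^N\langle\bar u^n-\theta\bar u^{n-1},\ \bar x^n-\theta'\bar x^{n-1}\rangle\ge0 .$$

*Proof.* Normalize $\varphi(0)=0$. Then $\varphi$ and its conjugate $\varphi^*$ are non-negative and vanish at $0$. The sum is affine in each of $\theta,\theta'$, so it suffices to check the four corners.

At $(\theta_0,\theta_0)$, the $n$-th term is $(1-\theta_0)^2\langle u^n,x^n\rangle\ge0$.

At $(\theta_0,1)$, it is
$$(1-\theta_0)^2\langle u^n,x^n-\bar x^{n-1}\rangle\ge(1-\theta_0)^2\bigl(\varphi(x^n)-\varphi(\bar x^{n-1})\bigr)\ge(1-\theta_0)\bigl(\varphi(\bar x^n)-\varphi(\bar x^{n-1})\bigr).$$
These bounds telescope to a non-negative number. The corner $(1,\theta_0)$ follows in the same way, using $\varphi^*$.

At $(1,1)$, the term is $(1-\theta_0)^2e_n$, where $e_n=\langle u^n-\bar u^{n-1},x^n-\bar x^{n-1}\rangle$. If $\theta_0=0$, then $e_n\ge0$ by monotonicity. Otherwise, view $(\bar x^n,\bar u^n)$ as the mean of the probability distribution that the recursion defines on the graph of $\partial\varphi$, starting from a unit mass at the origin. Using two independent samples, its covariance is $\Gamma_n=\frac12\mathbb E\langle u-u',x-x'\rangle\ge0$. Since
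$$\Gamma_{-1}=0,\qquad\Gamma_n-\theta_0\Gamma_{n-1}=\theta_0(1-\theta_0)e_n,$$
summation gives $\sum_{n\le N}e_n\ge0$. ∎

### B. An Inequality in the Frequency Domain

For real $\omega$, let
$$t=\omega^2,\qquad\zeta=\frac{1+i\lambda\omega}{1-i\lambda\omega},\qquad\nu=\frac{\zeta-\mu}\lambda=\frac{1+i(1+\mu)\omega}{1-i\lambda\omega},\qquad s=\frac{|\zeta-1|^2}{\lambda^2}=\frac{4t}{1+\lambda^2t}.$$
Then $|\nu|^2=1+\mu s$, $\operatorname{Re}\nu=1-\lambda s/2$ and $\omega\operatorname{Im}\nu=s/2$. Define
$$Z=qX-i\phi\omega-\nu(\chi Y-i\psi\omega).$$
Expanding $|Z|^2$ shows that, for all real $q$ and $\chi$,
$$sD=-(1-q^2)X^2-(1-\chi^2)|\nu|^2Y^2+XY\bigl[(1-q\chi)(2-\lambda s)+s(b+\mu)(q-\chi)\bigr]-|Z|^2.\tag{8}$$

For $\beta\ge1$, $q\in[\rho_0,\rho]$ and complex $z,w$, set $r=\nu z$ and
$$y=z+w,\qquad v=(1+q)z-(1-q)w,\qquad u=(1-q)w-(1+q)r,\qquad x=w+r-\frac u{\beta-q}.\tag{9}$$
We study the Hermitian form
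$$H_\beta(z,w)=\frac{\operatorname{Re}\bigl[(X-i\phi\omega)\,v\bar y+(Y-i\psi\omega)\,u\bar x\bigr]}{1+\lambda^2t}.$$
Its coefficients are bounded uniformly in $\omega$ and $q$. Admissibility gives $X,Y\ge\eta(1+\lambda^2t)$.

**Lemma 2.** Under the hypotheses of Prop. 4,
$$|\zeta-1|^2(|z|^2+|w|^2)\le-C\,H_\sigma(z,w).$$

*Proof.* By continuity, we may assume $\omega\ne0$. With $\chi=\chi_b(q)$, expansion gives
$$(1+\lambda^2t)H_b=d_1|z|^2+d_2|w|^2+2\operatorname{Re}(Zz\bar w),$$
$$d_1=(1+q)\Bigl(X-\frac{b+1}{b-q}|\nu|^2Y\Bigr),\qquad d_2=(1-q)\Bigl(\frac{b-1}{b-q}Y-X\Bigr).$$
By (5) and (8), the determinant $d_1d_2-|Z|^2$ equals $sD$, which is non-negative.

On the line $u=0$, we have
$$v=\frac{-2i\omega(1+q)}{1-i\lambda\omega}\,z,\qquad y=\frac{2\bigl(1+i(\mu+q)\omega\bigr)}{(1-q)(1-i\lambda\omega)}\,z,$$
and therefore
$$H_b=-s\,\frac{1+q}{1-q}\,\frac{(\mu+q)X+\phi}{1+\lambda^2t}\,|z|^2\le-\mu\eta s|z|^2.\tag{10}$$
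A Hermitian form in two variables that has non-negative determinant and takes a negative value is negative semidefinite. So $\sqrt{-H_b}$ is a seminorm.

For any $(z,w)$, the point $(z,\,w-u/(1-q))$ lies on the line $u=0$. The triangle inequality and (10) then give $s|z|^2\le C(-H_b+|u|^2)$. Since $|w|\le C(|z|+|u|)$ and $s$ is bounded, the same estimate holds for $s|w|^2$. Finally,
$$-H_\sigma=-H_b+\frac Y{1+\lambda^2t}\Bigl(\frac1{\sigma-q}-\frac1{b-q}\Bigr)|u|^2,$$
and the coefficient of $|u|^2$ is bounded below by a positive constant. ∎

### C. Proof of Prop. 4

**Fixed points.** Write $\partial g=\partial\tilde g-Q$. The maps $J_f$ and $J_g$ are Lipschitz, and $x^*$ minimizes $h=\tilde f+\tilde g$ exactly when $-\nabla f(x^*)\in\partial g(x^*)$. As $x^*$ ranges over the minimizers, the fixed points of (1a) are therefore $z^*=x^*-\nabla f(x^*)$, with $J_g(z^*)=x^*$. Those of (1b) are $z^*=x^*+\nabla f(x^*)$, with $J_f(z^*)=x^*$.

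Translating the variable and moving a linear term from $f$ to $g$ only translates the iterates. We may thus assume $x^*=z^*=0$ and $\nabla f(0)=0\in\partial g(0)$. Let $K_N$ be the largest norm of the iterates with index at most $N$.

**Sequences.** For (1a), put $w^n=U_g(z^n)$ and $r^n=U_f(w^n)$. For (1b), rename the iterates $w^n$, put $r^n=U_f(w^n)$, and define $z^n$ by $z^0=0$ and (11) below. In both cases,
$$z^{n+1}=\mu z^n+\lambda r^n.\tag{11}$$
For $n<0$, set $z^n=w^n=0$ and define $r^n$ by (11). Define $y^n,v^n,u^n,x^n$ by (9), with $Q$ in place of $q$ and $\beta=\sigma$. Up to time $N$, all these sequences are bounded by $CK_N$.

The functions $\tilde f$ and $\frac12x^T(\sigma I-Q)x-\tilde f(x)$ are both convex. By the duality between smoothness and strong convexity [16, Thm. 18.15], the function
$$\varphi(u)=\tilde f^*(u)-\tfrac12u^T(\sigma I-Q)^{-1}u$$
is convex. For $n\ge0$, we have $u^n/2=\nabla\tilde f\bigl((w^n+r^n)/2\bigr)$, so $x^n/2\in\partial\varphi(u^n/2)$. At $n=-1$ the pair $(u^n,x^n)$ has norm at most $CK_0$, and before that it vanishes.

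For (1a), we similarly have $v^n/2\in\partial\tilde g(y^n/2)$. For (1b),
$$(z^n,w^n)=\mu(z^{n-1},w^{n-1})+\lambda\bigl(r^{n-1},U_g(r^{n-1})\bigr),\qquad n\ge1.$$
Hence, up to an error of norm at most $C\mu^nK_0$, the pair $(y^n,v^n)/2$ is a running average of points in the graph of $\partial\tilde g$. This average has the form in Lemma 1, with $\theta_0=\mu$.

**A lower bound.** Admissibility allows us to factor
$$X-i\phi\omega=\eta(1+iP_1\omega)(1-iP_2\omega),\qquad Y-i\psi\omega=\eta(1+iP_3\omega)(1-iP_4\omega),$$
with $P_1,P_2\ge P_*$ and $P_3,P_4\ge\lambda$. For example, $P_1$ is the positive root of $\eta P^2+\phi P=A$, and $P_2=P_1+\phi/\eta$. Define filters
$$(L_kx)^n=\frac{x^n-\theta_kx^{n-1}}{1-\theta_k},\qquad\theta_k=\frac{P_k-\lambda}{P_k+\lambda}\in[0,1).$$
For (1b), we have $\theta_1,\theta_2\ge\mu$. Lemma 1 therefore applies to both pairs, apart from errors whose norms sum to at most $CK_0$. This gives
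$$\Sigma_N:=\sum_{n\le N}\Bigl(\langle(L_1v)^n,(L_2y)^n\rangle+\langle(L_3u)^n,(L_4x)^n\rangle\Bigr)\ge-CK_0K_N.\tag{12}$$

**An upper bound.** Fix $N$. For $n>N$, redefine $w^n$ and $r^n$ so that $(L_2y)^n=(L_4x)^n=0$, while keeping (11). This is possible because
$$w=y-z,\qquad(\sigma+1)r=(\sigma I-Q)x-(\sigma-1)w.$$
For $n\ge N$, the modified sequence $p^n=(z^n,w^n)$ satisfies a third-order linear recurrence. Its characteristic roots are $\theta_2$, $\theta_4$ and $\mu+\lambda\frac{\sigma-1}{\sigma+1}$, which all lie in $[0,1)$. So $p^n$ is square summable. Since $1$ is not a root, $p^N$ is a fixed linear combination of the differences $p^{n+1}-p^n$ for $n=N,N+1,N+2$.

For the modified sequences, the sum in (12) can be extended over all $n$ without changing its value. Under the transform $\sum_n x^n\zeta^{-n}$, relation (11) becomes $r=\nu z$, and $L_k$ becomes multiplication by $(1+iP_k\omega)/(1+i\lambda\omega)$. Parseval's identity in an eigenbasis of $Q$, together with Lemma 2, gives
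$$\sum_{n}\|p^{n+1}-p^n\|^2\le-C\,\Sigma_N .$$
Combining this with (12), we obtain
$$\|p^N\|^2+\sum_{n<N}\|p^{n+1}-p^n\|^2\le CK_0K_N .$$
The left side involves only the original sequences. As this holds for every $N$, we get $K_N^2\le CK_0K_N$, and (7) follows.

**Convergence.** By (7), the iterates are bounded and their differences tend to zero. They therefore have a cluster point $\bar z$, which is a fixed point. Apply (7) with $z^*=\bar z$, starting from iterates arbitrarily close to $\bar z$. This shows that the whole sequence converges to $\bar z$. ∎

## III. The Critical Step-Size (Proof of Prop. 2)

Write $\rho_1=\rho$ and $\delta=\rho-\rho_0$. For $b>1$, let $\ell$ be the affine function that agrees with $\chi_b$ at $\rho_0$ and $\rho_1$. Denote its slope by $m$, and let $\epsilon_k=\rho_k-\ell(\rho_k)$. Explicitly,
$$m=\frac{b^2-1}{(b-\rho_0)(b-\rho_1)},\qquad\epsilon_k=\frac{1-\rho_k^2}{b-\rho_k}.$$

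As $b$ increases from $1$, each ratio $\epsilon_k/m$ decreases strictly from $\infty$ to $0$. There is therefore a unique $b^*>1$ at which
$$\delta\sqrt m=\sqrt{2\mu\epsilon_0}+\sqrt{2\mu\epsilon_1}.\tag{13}$$
Clearing denominators shows that (2) is equivalent to $\sigma<b^*$.

In Subsections A and B, we take $b=b^*$ and assume $\rho\le\min\{\mu^2,1/4\}$. In particular, $\rho\le\mu/2$.

### A. A Distinguished Point on the Chord

The quadratic polynomial
$$\Pi(q)=(b+2\mu)\bigl(q-\ell(q)\bigr)+q\,\ell(q)-1$$
has leading coefficient $m$, and $\Pi(\rho_k)=2\mu\epsilon_k$ by (5). Hence
$$\Pi(q)=m(q-\rho_0)(q-\rho_1)+2\mu\bigl(q-\ell(q)\bigr).\tag{14}$$
By (13), there is a $c\in(\rho_0,\rho_1)$ with $m(c-\rho_k)^2=2\mu\epsilon_k$ for both $k$. Thus $\Pi(q)=m(q-c)^2$.

Let $p=\ell(c)$. Then $c-p>0$, since it is a convex combination of $\epsilon_0$ and $\epsilon_1$. The equations $\Pi(c)=\Pi'(c)=0$ give
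$$(b+2\mu)(c-p)=1-cp,\qquad m=\frac{b+2\mu+p}{b+2\mu-c}=\frac{1-p^2}{1-c^2}.\tag{15}$$

**Lemma 3.** We have $\rho_0<p<c$ and $(c+p)/2\ge\rho^2$.

*Proof.* By (15), $m\le16/15$. Since $c\le\mu/2$,
$$c-p=\frac{1-c^2}{b+2\mu-c}\le\epsilon_0=\frac{m(c-\rho_0)^2}{2\mu}\le\frac{c-\rho_0}3 .$$
So $p>\rho_0$ and $p\ge2c/3$. Also,
$$\frac{(\rho-c)^2}{(c-\rho_0)^2}=\frac{\epsilon_1}{\epsilon_0}\le\frac{b-\rho_0}{b-\rho}\le\frac43,$$
which gives $c\ge\rho/3$. Thus $(c+p)/2\ge5\rho/18\ge\rho^2$. ∎

### B. Choice of the Weights

Define
$$\tau=\frac{1-p}{1-c},\qquad\gamma=\frac{(1+c)(\mu+p)}{(1+p)(\mu-c)}.$$
Since $0<p<c\le\mu^2$,
$$1<\tau<\frac{\mu+p}{\mu-c}\le\gamma\le\frac{\mu+c}{\mu-c}\le1+\frac{2\mu}\lambda.\tag{16}$$
We choose
$$\phi=\tau(\mu-c),\qquad\psi=\mu+p,\qquad S=\lambda\phi+(1+\mu)\psi,$$
$$B=\frac S{\gamma-1},\qquad A=\gamma B=B+S,\qquad\eta=\frac{\gamma-\tau}{\gamma-1}\in(0,1).$$
At $t_0=(\tau-1)/S>0$, these weights give $X=\tau$ and $Y=1$. Substituting $\phi=1-p-\lambda\tau$, we also find
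$$S+\lambda^2(\tau-1)=2\mu(1+p).\tag{17}$$

**Lemma 4.** These weights are admissible for (1a). If $\rho\le\mu^2/5$, they are also admissible for (1b).

*Proof.* Observe that $0<\phi\le\mu\le\psi$. By (16) and (17),
$$B+\lambda^2(1-\eta)=\frac{2\mu(1+p)}{\gamma-1}\ge\lambda(1+p)=\lambda^2+\lambda\psi.\tag{18}$$
Thus $A\ge B\ge\eta\lambda^2+\psi\lambda$, which proves the first claim.

If $\rho\le\mu^2/5$, then (16) shows that the left side of (18) is at least $\mu(\mu-c)/c\ge4\ge(1+\mu)^2$. Hence $B\ge\eta(1+\mu)^2$, and
$$A=B+S\ge\eta(1+\mu)^2+\phi(1+\mu).\qquad∎$$

**Lemma 5.** For every $q$, the polynomial $D(q,\ell(q);t)$ is divisible by $(t-t_0)^2$.

*Proof.* The polynomial depends affinely on $q$. It suffices to prove the claim for its value at $q=c$ and for its derivative in $q$.

At $(q,\chi)=(c,p)$, the first identity in (15) turns (8) into
$$sD=\bigl[(1-c)X-(1-p)Y\bigr]\bigl[(1+p)|\nu|^2Y-(1+c)X\bigr]-|Z|^2.$$
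Let $\omega=\sqrt{t_0}$. The first bracket vanishes by the definition of $\tau$. By (17), $|\nu|^2=1+2(\tau-1)/(1+p)$. So $(1+p)|\nu|^2=(1+c)\tau$, and the second bracket vanishes as well. Finally,
$$(1-i\lambda\omega)Z=(c\tau-p-St_0)-i\omega\mu\bigl[\tau(1-c)-(1-p)\bigr]=0,$$
because $c\tau-p=\tau-1$. Thus $D(c,p;t)$ vanishes to second order at $t_0$.

By (6), the derivative in $q$ is
$$XY\Bigl[\Bigl(b+\mu+\frac\psi Y\Bigr)-m\Bigl(b+\mu+\frac\phi X\Bigr)\Bigr].$$
At $t_0$, the bracket equals $(b+2\mu+p)-m(b+2\mu-c)$, which is zero by (15). The derivative of the bracket in $t$, at $t_0$, is
$$-\psi B+\frac{m\phi A}{\tau^2}=B\Bigl[-(\mu+p)+\frac m\tau\,\gamma(\mu-c)\Bigr].$$
This is zero too, since $m/\tau=(1+p)/(1+c)$. ∎

**Lemma 6.** $D(q,\chi_b(q);t)\ge0$ for all $q\in[\rho_0,\rho]$ and $t\ge0$.

*Proof.* By convexity, $\chi_b\le\ell$ on $[\rho_0,\rho]$. Also, $D$ is decreasing in $\chi$. In view of Lemma 5, it suffices to show that the coefficient of $t^2$ in $D(q,\ell(q);t)$ is non-negative. This coefficient is
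$$B^2\Bigl[\gamma E(q)-\mu-\tfrac14\lambda^2(\gamma-1)^2\Bigr],\qquad E(q)=(b+\mu)\bigl(q-\ell(q)\bigr)-\lambda .$$
By (5),
$$E(\rho_k)=\mu+\mu\epsilon_k-\rho_k\ell(\rho_k)\ge\mu-\rho^2.$$
As $E$ is affine, this bound holds on the whole interval. Using (16) and $p\le\mu^2$, the bracket is at least
$$\gamma\Bigl[\frac{\mu(1+\mu)}2\,\frac{\gamma-1}\gamma-\rho^2\Bigr]\ge\gamma\Bigl[\frac{\mu(1+\mu)}2\,\frac{c+p}{\mu+p}-\rho^2\Bigr]\ge\gamma\Bigl[\frac{c+p}2-\rho^2\Bigr].$$
The last expression is non-negative by Lemma 3. ∎

### C. A Family of Planar Problems

The following lemma holds for any $b>1$ and any $\rho<1$.

**Lemma 7.** Suppose $b\le\sigma$ and, for some $a\in[\rho_0,\rho]$,
$$\Delta(a):=\bigl(a-\ell(\rho_0)\bigr)\bigl(a-\ell(\rho_1)\bigr)+2\mu\bigl(a-\ell(a)\bigr)\le0 .$$
Then the step-size $1$ is safe for neither (1a) nor (1b).

*Proof.* In $\mathbb R^2$, let $Q=\operatorname{diag}(\rho_0,\rho_1)$ and $F=Q+\xi\xi^T$, where
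$$\xi_0^2=\frac{(b-\rho_0)(a-\rho_0)}\delta,\qquad\xi_1^2=\frac{(b-\rho_1)(\rho_1-a)}\delta .$$
Then $\det(bI-F)=0$ and $\operatorname{tr}F=a+b$, so the eigenvalues of $F$ are $a$ and $b$.

For a unit vector $e$, let $K=\mathbb Re$, and let $i_K$ be the function that is $0$ on $K$ and $+\infty$ elsewhere. Set
$$f(x)=\tfrac12x^TFx,\qquad g(x)=i_K(x)-\tfrac12x^TQx.$$
This pair belongs to $\mathcal C(\rho_0,\rho,\sigma)$, and $0$ minimizes $h$. The reflections are linear:
$$U_f=\frac{(1+a+b-ab)I-2F}{(1+a)(1+b)},\qquad U_g=\frac{2ee^T}{1-e^TQe}-I.$$
For either ordering, the iteration matrix $T$ satisfies
$$\det T=\mu^2+\lambda\mu\operatorname{tr}(U_fU_g)+\lambda^2\det U_f\det U_g.$$
Substitution gives
$$1-\det T=\frac{2\lambda\,e^TWe}{(1-e^TQe)(1+a)(1+b)},\qquad W=(1+ab)I-(a+b)Q+2\mu\,\xi\xi^T.\tag{19}$$

The diagonal matrix $(1+ab)I-(a+b)Q$ has entries $(b-\rho_k)(a-\ell(\rho_k))$. It follows that
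$$\det W=(b-\rho_0)(b-\rho_1)\Delta(a)\le0.$$
We can therefore choose $e$ with $e^TWe\le0$, so that $\det T\ge1$.

If the powers of a matrix with determinant at least one converge, that matrix is $I$. But $T=I$ would give $U_f=U_g^{-1}$, whereas $-1$ is an eigenvalue of $U_g$ and not of $U_f$. So $T^nz^0$ fails to converge for some $z^0$. ∎

### D. Proof of Prop. 2

In both parts, $\rho\le\min\{\mu^2,1/4\}$. Take $b=b^*$.

If (2) holds, then $b>\max(1,\sigma)$. Lemmas 4 and 6 verify the hypotheses of Prop. 4, so the step-size is safe.

If (2) fails, then $b\le\sigma$. By Lemma 3, $p=\ell(c)$ lies in $(\rho_0,\rho)$. Since $p-\ell(\rho_k)=m(c-\rho_k)$ and $p-\ell(p)=m(c-p)$, identity (14) gives
$$\Delta(p)=m\,\Pi(c)=0.$$
By Lemma 7, the step-size is not safe. ∎

### E. Discussion: The Role of Smoothness

No choice of $\alpha$ and $\lambda$ is safe for all $\sigma$, however small $\rho-\rho_0>0$ may be. Indeed, let $a$ be the midpoint of $[\rho_0,\rho]$. As $b\to\infty$, we have $\ell(q)\to q$, so $\Delta(a)\to-\delta^2/4<0$ and Lemma 7 applies.

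The characteristic function in Lemma 7 is needed only on the boundary. If $\Delta(a)<0$, we can make $\det T>1$. This inequality persists when $i_K$ is replaced by a large multiple of the squared distance to $K$. The iterates are then unbounded for a pair of real-valued quadratics.

## IV. A Bound for All Step-Sizes (Proof of Prop. 3)

For part (a), take $\eta=1$, $\phi=\psi=0$, $A=(1+\mu)^2$ and $B=\lambda^2$. These weights are admissible for both iterations. Since $A-B=4\mu$, (5) and (6) give
$$D(q,\chi_b(q);t)=XY\,\frac{\mu+q-q^2(b+\mu)}{b-q}.$$
The numerator is concave in $q$ and positive at $q=0$. At $q=\rho$, it is positive for $b=1$ because $\rho<1$, and for $b=\sigma$ by (4). It is therefore positive on $[0,\rho]$ for some $b>\max(1,\sigma)$, and Prop. 4 applies.

For part (b), the hypothesis reads
$$\rho^2(\sigma+2\mu)\ge8\mu+4\rho,$$
which implies $\rho\sigma\ge4$. In Lemma 7, take $b=\sigma$ and $a=\rho/2$. Then $\epsilon_1\le\epsilon_0=1/\sigma$, and
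$$\Delta(a)=\Bigl(\frac\rho2+\epsilon_0\Bigr)\Bigl(\epsilon_1-\frac\rho2\Bigr)+\mu(\epsilon_0+\epsilon_1)\le\frac{4/\sigma+8\mu-\rho^2\sigma}{4\sigma}\le\frac{2\mu\rho^2-3\rho}{4\sigma}<0.$$
So the step-size is not safe. ∎

## V. Numerical Examples

We take $\lambda=1/2$ and $\rho_0=0$, and consider (1a). For $\rho_0=0$, the class is closed under scaling both functions down, so any step-size smaller than a safe one is safe. If $\sigma\ge250\rho$, condition (2) fails at $\alpha\rho=1/4$. Prop. 2 then describes the whole set of safe step-sizes.

**Example 1.** The table lists the upper limits on $\alpha\rho$ obtained from the three conditions.

| $\sigma/\rho$ | $\alpha\le1/\sqrt{\sigma\rho}$ | Condition (4) | Exact condition (2) |
|---|---|---|---|
| $10^3$ | 0.0316 | 0.0834 | 0.158 |
| $10^4$ | 0.0100 | 0.0377 | 0.0736 |
| $10^6$ | 0.00100 | 0.00798 | 0.0159 |

**Example 2.** Let $\alpha=1$ and $\rho=1/4$. Then $b^*\approx61.87$, and Section III gives
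$$(\eta,\phi,\psi,A,B)\approx(0.973,\ 0.380,\ 0.611,\ 2.78,\ 1.67),\qquad t_0\approx0.0162 .$$
The polynomial $D$ is approximately $0.89(t-t_0)^2$ at $q=0$ and $0.61(t-t_0)^2$ at $q=1/4$. The iteration converges on every problem in the class with $\sigma<b^*$.

For a problem beyond this threshold, take
$$f(x)=18(x_1+x_2)^2+\tfrac18x_2^2,\qquad g(x)=i_K(x)-\tfrac18x_2^2,\qquad K=\{5x_1+4x_2=0\}.$$
Here $\sigma\approx72.1$ and $h$ is strongly convex. Formula (19) gives $\det T=1+89/45731$, and the eigenvalues of $T$ are not real. The iterates spiral outward from every non-zero starting point.

## VI. Outlook

We studied the unmodified Douglas-Rachford algorithm when a matrix modulus makes the cost convex. Within the ranges of Prop. 2, planar quadratic problems determine the safe step-sizes for the whole class, including non-smooth penalties in any dimension.

For larger values of $\alpha\rho$, we have not determined the exact boundary. Prop. 3 locates it within a factor of two when $\rho_0=0$. The weights of Section III eventually cease to be admissible, so longer filters may be needed there. We also do not know whether the two orderings in (1) always have the same safe step-sizes.
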